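# Oscillations Far Below the Hopf Threshold in Replicator Dynamics with Shifted Gamma Delays of Shape Below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the supercritical Hopf bifurcation describes the onset of oscillations in the two-strategy replicator dynamics with distributed delays. Let the delay be a latency $\tau_0>0$ plus a Gamma variable of fixed shape $k$ and scale $\Lambda\tau_0$, and let $D$ be the linearized selection rate. For $k<1$ and $\Lambda\to\infty$, the mixed equilibrium stays linearly stable until $D\tau_0$ is of order $\Lambda^k$. We prove, by a lower bound and a matching construction, that convergence in all games with a mixed ESS already ends at $D\tau_0=(1-k+o(1))\ln\Lambda$. The construction uses a game with a rare strategy. For $k\ge1$, convergence holds up to a fraction of the Hopf threshold that depends only on $k$, and the bifurcation is always supercritical. We also find the exact interval of equilibria, numerically $[0.106,0.894]$, for which the first bifurcation is supercritical under every generalized Gamma convolution of finite mean. Truncated exponential delays can make it subcritical for every equilibrium other than $1/2$.

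## I. INTRODUCTION

The replicator dynamics describes a population in which strategies spread according to their payoffs. With two strategies and immediate payoffs, a mixed evolutionarily stable strategy (ESS) attracts every interior state. A long fixed delay destabilizes it [1], and a limit cycle appears through a Hopf bifurcation [2]. Among delay distributions with a given mean, the fixed delay is the first to lose linear stability [3].

In [4], Ben-Khalifa, El-Azouzi and Hayel computed the bifurcating cycle for Dirac, uniform and Gamma delays, the last with shape $k\ge1$, and for a delay that is either zero or fixed. Every bifurcation they found is supercritical. Related results concern the delayed logistic equation, which is the limit of the replicator dynamics when one strategy is rare. With one fixed delay its Hopf bifurcations are supercritical (see [5]), and the first is the exact threshold of global convergence [6]. In [7], the authors give a supercritical example with two delays. Bifurcation formulas for general kernels are classical [8], [9], but their sign must be evaluated for each kernel.

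These results suggest that oscillations begin at the Hopf threshold, with a small amplitude. In this work we locate the limits of that picture. Once a latency is present, $k\ge1$ is exactly the condition under which the Hopf threshold gives, up to a constant factor, a guarantee of convergence in all games. For $k<1$ the true threshold is exponentially smaller, and we find its leading constant. We also give sharp conditions for supercriticality over whole classes of distributions. We know of no earlier result of either kind for this equation.

Sections II and III set up the model and reduce the direction of the bifurcation to one index. Section IV bounds this index. Section V treats oscillations before the bifurcation, Section VI evaluates the constants, and Section VII concludes. The proofs are in the Appendix.

## II. EVOLUTIONARY GAMES

Consider the payoff matrix $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ with $\delta_1=b-d>0$ and $\delta_2=c-a>0$. Throughout, a *game* is a matrix of this kind. We put
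$$\delta=\delta_1+\delta_2,\qquad s^*=\delta_1/\delta,\qquad \gamma=s^*(1-s^*),\qquad D=\delta\gamma .$$
The mixed ESS is $s^*$, and every pair $D>0$, $s^*\in(0,1)$ comes from a game. Exchanging the strategies replaces $s^*$ by $1-s^*$ and preserves $D$.

## III. REPLICATOR DYNAMICS WITH DISTRIBUTED DELAYS

Let $p$ be a delay distribution with mean $E\in(0,\infty)$ and Laplace transform $\phi$. Write $(p*x)(t)=\int x(t-\tau)\,p(d\tau)$. The share $s$ of the first strategy obeys [4]
$$s'=\delta s(1-s)(s^*-p*s),\tag{1}$$
with a continuous initial history $(-\infty,0]\to(0,1)$. We use the variables
$$y=\ln\frac{s(1-s^*)}{s^*(1-s)},\qquad N=\frac{s}{s^*}=\frac{e^y}{1-s^*+s^*e^y},\qquad Q=p*N .$$
With $r=D/(1-s^*)$, equation (1) becomes
$$y'=r(1-Q),\qquad N'=N(1-s)y'.\tag{2}$$
Stretching all delays by a factor is equivalent to multiplying $D$ by that factor. We therefore take $D$ as the bifurcation parameter.

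The characteristic equation is $\lambda+D\phi(\lambda)=0$. A root with $\operatorname{Re}\lambda\ge0$ satisfies $0<|\lambda|\le D$ and $|\lambda|\le|\lambda+D|\le DE|\lambda|$. Hence there is no such root for small $D$, and the equilibrium remains linearly stable below the *Hopf threshold*
$$D_c=\min\{w/|\phi(iw)|:\ w>0,\ i\phi(iw)\in(0,\infty)\}.$$
The *global threshold* $D_g$ is the supremum of the numbers $D_0$ such that, in every game with $D<D_0$, every solution of (1) converges to $s^*$.

We call the bifurcation *regular* if the minimum defining $D_c$ is attained at a single frequency $w_0$ and $\operatorname{Im}W>0$, where
$$W=1-iw_0\frac{\phi'(iw_0)}{\phi(iw_0)}.$$
Since $d\lambda/dD=iw_0/(D_cW)$, this is the usual transversality condition. We then define
$$X=\frac{\phi(2iw_0)}{2\phi(iw_0)-\phi(2iw_0)},\qquad \chi=1-\operatorname{Re}X+\frac{\operatorname{Re}W}{\operatorname{Im}W}\operatorname{Im}X .$$
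The index $\chi$ does not depend on the game. The next proposition specializes the classical calculation [8], [9] to (1).

**Proposition 1.** *At a regular bifurcation, a branch of periodic solutions $s=s^*+A_m\cos wt+O(A_m^2)$ emerges. Along it, $\mu=D/D_c-1$ satisfies*
$$\mu=\frac{\ell}{16\gamma^2}A_m^2+o(A_m^2),\qquad \ell=1-(1-2s^*)^2(1-2\chi).$$

*Proof.* See Appendix A.

The bifurcation is *supercritical* if $\ell>0$ and *subcritical* if $\ell<0$. In the subcritical case, small cycles coexist with a linearly stable ESS. For the Dirac distribution $\chi=6/5-4/(5\pi)$, and for the uniform distribution on $[0,\tau_{max}]$, $\chi=1$. These values reproduce Propositions 1 and 2 of [4].

## IV. HOPF BIFURCATIONS IN THE REPLICATOR DYNAMICS

A *generalized Gamma convolution* [10] of finite mean has the transform
$$\phi(\lambda)=\exp\Big(-\tau_0\lambda-\int\ln(1+\lambda/\beta)\,U(d\beta)\Big),\tag{3}$$
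where $\tau_0\ge0$ and $U$ is a nonnegative measure on $(0,\infty)$ with $\int\beta^{-1}dU<\infty$. The class includes the lognormal and inverse Gaussian distributions. A single atom of mass $k$ at $\beta$, with $\tau_0>0$, gives the *shifted Gamma distribution* of shape $k$. For it we put $\Lambda=1/(\beta\tau_0)$.

In (3), the phase lag of $\phi(iw)$ increases with $w$ and the modulus does not increase. A bifurcation therefore exists exactly when $\tau_0>0$ or $U$ has mass greater than one. It occurs at phase lag $\pi/2$ and is regular.

### A. Sums of Gamma Delays

**Proposition 2.** *Let the delay be $\tau_0\ge0$ plus finitely many independent Gamma variables, with arbitrary rates and with all shapes at least one. If a bifurcation exists, then $\chi>0$, so it is supercritical in every game.*

*Proof.* See Appendix B.

This covers the Dirac and Gamma cases of [4] and all their convolutions.

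### B. Generalized Gamma Convolutions

For $k\in[0,1]$ and $\alpha=(1-k)\pi/2$, let
$$\rho(k)=\frac{\cos\alpha-2^{-1-k}+(1+k)\frac{\sin\alpha}{\alpha}}{2^{1+k}+2^{-1-k}-2\cos\alpha},\qquad \rho_*=\max_{[0,1]}\rho ,$$
where $\rho(1)=11/9$ by continuity.

**Proposition 3.** *If*
$$(1-2s^*)^2(2\rho_*-1)\le1,\tag{4}$$
*then the bifurcation is supercritical for every distribution (3) that has one. If (4) fails, it is subcritical for some shifted Gamma distribution. More precisely, for a fixed shape $k\in(0,1)$, $\chi\to1-\rho(k)$ as $\Lambda\to\infty$.*

*Proof.* See Appendix B.

Since $\rho(1)>1$, every shape slightly below one gives a subcritical bifurcation when $\Lambda$ is large and $s^*$ is small. The bound on the shapes in Proposition 2 therefore cannot be lowered.

### C. Truncated Exponential Distribution

The density proportional to $e^{-\beta\tau}$ on $[0,1]$ is decreasing and log-concave. It interpolates between two cases of [4]: the uniform delay, which is supercritical, and the exponential delay, which has no bifurcation.

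**Proposition 4.** *There is $\beta_1\in(1,2)$ such that this density has a regular bifurcation for $\beta$ slightly below $\beta_1$, and $\chi\to-\infty$ as $\beta\uparrow\beta_1$. Hence, for every $s^*\ne1/2$, the bifurcation is subcritical on an interval of rates $\beta$.*

*Proof.* See Appendix C.

The exception is necessary, because $\ell=1$ when $s^*=1/2$.

## V. OSCILLATIONS BEFORE THE HOPF BIFURCATION

We now compare $D_g$ with $D_c$ for shifted Gamma distributions.

### A. Shape Below One

The number $\xi=w_0\tau_0$ solves $\xi+k\arctan(\Lambda\xi)=\pi/2$. For fixed $k<1$ and $\Lambda\to\infty$, this gives
$$D_c\tau_0=\xi(1+\Lambda^2\xi^2)^{k/2}\sim\big((1-k)\pi/2\big)^{1+k}\Lambda^k.\tag{5}$$
The following proposition is our main result.

**Proposition 5.** *Fix $0<\varepsilon<k<1$. For all sufficiently large $\Lambda$, the shifted Gamma distribution has the following properties.*

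1. *If $D\tau_0\le(1-k-\varepsilon)\ln\Lambda$, then every solution of (1) converges to $s^*$, for every $s^*\in(0,1)$.*
2. *If $D\tau_0\ge(1-k+\varepsilon)\ln\Lambda$ and $s^*=\Lambda^{-2}$, then (1) has a periodic solution with $\max s\ge\Lambda s^*$ and $\min s\le e^{-\Lambda}s^*$.*

*Consequently, $D_g\tau_0=(1-k+o(1))\ln\Lambda$ as $\Lambda\to\infty$.*

*Proof.* See Appendices D and E.

Thus one and the same $s^*$ supports large cycles from a logarithmic value of $D\tau_0$ all the way to the polynomial value (5). The cycle is a sequence of outbreaks. The feedback reacts when $N$ reaches about $\Lambda^k$, and the latency lets $N$ overshoot by a factor $e^{D\tau_0}$. If the product exceeds $\Lambda$, the resulting crash outlasts the memory of the population and the outbreak repeats.

### B. Shape at Least One

**Proposition 6.** *For each $k\ge1$ there is $c_k>0$ such that $D_g\ge c_kD_c$ for every shifted Gamma distribution of shape $k$.*

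*Proof.* See Appendix F.

Together with (5) and Proposition 5, this shows that $\inf_{\beta,\tau_0>0}D_g/D_c$ is positive if and only if $k\ge1$.

## VI. NUMERICAL VALUES

The values below are rounded evaluations of the formulas above. No proof depends on them.

| $k$ | 0 | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|
| $\rho(k)$ | 0.055 | 0.964 | 1.133 | 1.251 | 1.304 | 1.290 | 1.222 |

The maximum is $\rho_*\approx1.306$, near $k=0.83$. The interval of equilibria in (4) is therefore approximately $[0.106,0.894]$.

For $k=1/2$ we have $D_c\tau_0\approx0.696\sqrt\Lambda$ for large $\Lambda$, whereas $D_g\tau_0\sim\frac12\ln\Lambda$. Here $\chi\to4/5-12/(5\pi)>0$. The large cycles thus occur even though the bifurcation is supercritical in every game.

## VII. CONCLUSIONS

For Gamma delays with a latency, the shape $k=1$ separates two regimes. At or above it, the bifurcation is supercritical and convergence holds up to a fixed fraction of the Hopf threshold. Below it, for a short latency and a rare strategy, large cycles appear at a logarithmic threshold. We have not determined the stability of these cycles, nor whether $c_k=1$ is possible in Proposition 6.

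## REFERENCES

[1] Y. Tao and Z. Wang, "Effect of time delay and evolutionarily stable strategy," *J. Theor. Biol.*, 1997.

[2] E. Wesson and R. Rand, "Hopf bifurcations in two-strategy delayed replicator dynamics," *Int. J. Bifurcation and Chaos*, 2016.

[3] S. Bernard and F. Crauste, "Optimal linear stability condition for scalar differential equations with distributed delay," *Discrete Contin. Dyn. Syst. B*, 2015.

[4] N. Ben-Khalifa, R. El-Azouzi and Y. Hayel, "Hopf bifurcations in replicator dynamics with distributed delays," arXiv:1703.06721.

[5] I. Balázs and G. Röst, "Hopf bifurcation and period functions for Wright type delay differential equations," arXiv:1801.04325.

[6] J. B. van den Berg and J. Jaquette, "A proof of Wright's conjecture," *J. Differential Equations*, 2018.

[7] M. M. Rao and K. L. Preetish, "Stability and Hopf bifurcation analysis of the delay logistic equation," arXiv:1211.7022.

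[8] S. A. van Gils, "On a formula for the direction of Hopf bifurcation," Mathematisch Centrum report TW 225, 1982.

[9] H. W. Stech, "Hopf bifurcation calculations for functional differential equations," *J. Math. Anal. Appl.*, 1985.

[10] L. Bondesson, *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*, Springer, 1992.

[11] E. M. Wright, "A non-linear difference-differential equation," *J. Reine Angew. Math.*, 1955.

[12] V. M. Popov, "Absolute stability of nonlinear systems of automatic control," *Automation and Remote Control*, 1961.

[13] G. S. Jones, "The existence of periodic solutions of $f'(x)=-\alpha f(x-1)\{1+f(x)\}$," *J. Math. Anal. Appl.*, 1962.

## APPENDIX

### A. Proof of Proposition 1

Equation (2) reads $y'=-D\,p*f(y)$, where
$$f(y)=\frac{N-1}{1-s^*}=y+f_2y^2+f_3y^3+\dots,\qquad f_2=\frac{1-2s^*}{2},\quad f_3=\frac{1-6\gamma}{6}.$$
Put $y(t)=\epsilon v(wt)$, where $v\in H^1(\mathbb R/2\pi\mathbb Z)$ is real and has first Fourier coefficient $v_1=1$. Let $F=f(\epsilon v)/\epsilon$ and $L(w)=D\phi(iw)/(iw)$. The equation is equivalent to
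$$F_0=0,\qquad v_n+L(nw)F_n=0\quad(n\ne0).$$
Since $\phi'$ is bounded and continuous on the imaginary axis, this system is $C^1$ in $(\epsilon,D,w,v)$. At $\epsilon=0$ it has the solution $(D_c,w_0,2\cos)$.

The linearization is the identity on mode $0$. On the modes $|n|\ge2$ it is multiplication by $1+L(nw_0)$, which is nonzero and tends to one. On mode $1$ it is $-dD/D_c+W\,dw/w_0$, which is invertible over the reals because $\operatorname{Im}W\ne0$. The implicit function theorem gives the branch.

Modes $0$ and $2$ yield $v_0=-2f_2\epsilon+o(\epsilon)$ and $v_2=f_2X\epsilon+o(\epsilon)$. Hence $F_1=1+\nu\epsilon^2+o(\epsilon^2)$, where
$$\nu=3f_3-4f_2^2+2f_2^2X=-\gamma-\tfrac12(1-4\gamma)(1-X).$$
Mode $1$ now gives $\mu-W(w/w_0-1)+\nu\epsilon^2=o(\epsilon^2)$. Eliminating $w$ between the real and imaginary parts, we get
$$\mu=\big(\gamma+\tfrac12(1-4\gamma)\chi\big)\epsilon^2+o(\epsilon^2)=\tfrac14\ell\epsilon^2+o(\epsilon^2).$$
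Finally $s-s^*=\gamma f(y)$, so $A_m=2\gamma\epsilon$. ∎

### B. Proofs of Propositions 2 and 3

Let $\theta=\arctan(w_0/\beta)$, so that $w_0\tau_0+\int\theta\,dU=\pi/2$. Define
$$S=\sin^2\theta,\quad m=\theta-\sin\theta\cos\theta,\quad n=2\theta-\arctan(2\tan\theta),\quad l=\tfrac12\log_2(1+3S).$$
By (3), $2\phi(iw_0)/\phi(2iw_0)=2^xe^{i\alpha}$ and
$$x=1+\int l\,dU,\quad \alpha=\frac\pi2-\int n\,dU,\quad \operatorname{Re}W=1+\int S\,dU,\quad \operatorname{Im}W=\frac\pi2-\int m\,dU .$$
Here $\alpha>0$, because the phase lag is strictly increasing.

The ratios $m/n$, $n/S$ and $S/l$ increase strictly with $\theta$, and tend to $1$, $\pi/2$ and $1$ at $\theta=\pi/2$. Indeed, all four functions vanish at zero, and:

- $m'/n'=(1+3S)/3$ is increasing;
- $n'/S'=3\tan\theta/(1+3S)$ has a derivative with the sign of $1-3S+6S^2>0$;
- $l$ is strictly concave in $S$.

With $\kappa=1-2\alpha/\pi\in[0,1)$, it follows that
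$$\alpha\le\operatorname{Im}W,\qquad 1+\kappa\le\operatorname{Re}W\le x,\tag{6}$$
and the first inequality is strict unless $U=0$.

Since $X=1/(2^xe^{i\alpha}-1)$, we have
$$1-\chi=\frac{\cos\alpha-2^{-x}+\frac{\operatorname{Re}W}{\operatorname{Im}W}\sin\alpha}{2^x+2^{-x}-2\cos\alpha}.\tag{7}$$
Thus $1-\chi<t$ is equivalent to
$$\frac{\operatorname{Re}W}{\operatorname{Im}W}\sin\alpha<B_t(x):=t(2^x+2^{-x}-2\cos\alpha)+2^{-x}-\cos\alpha.\tag{8}$$
For fixed $\alpha$, $t\ge1$ and $x\ge1+\kappa$,
$$B_t'(x)\ge(2^x-2^{1-x})\ln2\ge(1+2\kappa)\ln2>\frac2\pi+\frac{\pi\kappa}4\ge\frac{\sin\alpha}\alpha.\tag{9}$$
The last step uses that $\sin\alpha/\alpha$ is $\frac12$-Lipschitz.

*Proposition 3.* By the definition of $\rho_*$, we have $B_{\rho_*}(1+\kappa)\ge(1+\kappa)\sin\alpha/\alpha$. By (9), $B_{\rho_*}(x)\ge x\sin\alpha/\alpha$. If $U\ne0$, then (6) gives (8), so $1-\chi<\rho_*$. This also holds for $U=0$, the Dirac case. Hence (4) implies $\ell>0$.

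For a shifted Gamma distribution with $k<1$ and $\Lambda\to\infty$, we have $\theta\to\pi/2$. Then $x$ and $\operatorname{Re}W$ tend to $1+k$, while $\alpha$ and $\operatorname{Im}W$ tend to $(1-k)\pi/2$. By (7), $1-\chi\to\rho(k)$. If (4) fails, choosing $k\in(0,1)$ with $\rho(k)$ close to $\rho_*$ gives $\ell<0$ for large $\Lambda$. ∎

*Proposition 2.* The Dirac case was computed in Section III. Next take one exponential variable and a positive latency, and put $\xi=w_0\tau_0$, $c=\cos\xi$, $\sigma=\sin\xi$. Then
$$W=1+c^2+i(\xi+\sigma c),\qquad 2^{x-1}e^{i\alpha}=2c^3+i\sigma(1+2c^2).$$
After multiplication by $2^{x-1}\operatorname{Im}W$, inequality (8) with $t=1$ becomes
$$\sigma(1+c^2)(1+2c^2)<(\xi+\sigma c)(3+6c^2-6c^3).$$
Since $\xi>\sigma$, the right side minus the left side exceeds $\sigma(2+3c+3c^2-8c^4)\ge0$.

In general, $U$ has atoms of masses $k_j\ge1$ at angles $\theta_j$. Define $\theta_*\in(0,\pi/2)$ by $n(\theta_*)=\sum k_jn(\theta_j)=\pi/2-\alpha$. A star denotes the shifted exponential distribution with angle $\theta_*$, which has the same $\alpha$.

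Because $k_j\ge1$, every $\theta_j$ is at most $\theta_*$. The three monotone ratios therefore give
$$\int m\,dU\le m_*,\qquad \int S\,dU\ge S_*,\qquad \int l\,dU\ge\frac{l_*}{S_*}\int S\,dU .$$
Hence $\operatorname{Im}W\ge\operatorname{Im}W_*$ and $x-x_*\ge\operatorname{Re}W-\operatorname{Re}W_*\ge0$. By the exponential case, (9) and (6),
$$B_1(x)>\frac{\operatorname{Re}W_*}{\operatorname{Im}W_*}\sin\alpha+(\operatorname{Re}W-\operatorname{Re}W_*)\frac{\sin\alpha}\alpha\ge\frac{\operatorname{Re}W}{\operatorname{Im}W}\sin\alpha .$$
This is (8) with $t=1$, so $\chi>0$. ∎

### C. Proof of Proposition 4

Here $\phi(\lambda)=\frac{\beta}{e^\beta-1}\frac{e^\beta-e^{-\lambda}}{\beta+\lambda}$, and $\operatorname{Re}\phi(iw)$ has the sign of
$$R(\beta,w)=\beta(e^\beta-\cos w)+w\sin w .$$
At a zero $w>0$ we have $\sin w<0$ and $\phi(iw)=i\sin w/(e^\beta-1)$. So $w_0$ minimizes $w/|\sin w|$ among the zeros.

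The function $R$ increases with $\beta$. In $w$, it has negative derivative on $[\pi,3\pi/2]$, is strictly convex on $[3\pi/2,2\pi]$, and is positive at $\pi$ and $2\pi$. Moreover $R(1,3\pi/2)<0$, while $R(2,\cdot)>0$ on $[\pi,2\pi]$. Hence, for a unique $\beta_1\in(1,2)$, its minimum on this interval is zero. The minimum is attained at a single point $w_1\in(3\pi/2,2\pi)$.

Put $c=\cos w_1$ and $\sigma=-\sin w_1$. The condition $\partial_wR=0$ gives $c/\sigma=(\beta_1+1)/w_1<1$. Therefore $w_1<7\pi/4<11/2$, and then $c/\sigma>4/11$ and $c>1/3$. We also get $w_1/\sigma<8$, whereas all positive zeros outside $[\pi,2\pi]$ exceed $3\pi$.

For $\beta$ slightly below $\beta_1$ there are two simple zeros near $w_1$. Since $w/|\sin w|$ increases there, $w_0$ is the smaller one. Thus
$$\operatorname{Im}W=-w_0\,\partial_w\operatorname{Re}\phi(iw)\big|_{w_0}\big/|\phi(iw_0)|$$
is positive and tends to zero as $\beta\uparrow\beta_1$. Also $\operatorname{Re}W>1$, because $|\phi(iw)|$ has negative derivative where $\sin w<0$.

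Finally, using $R=\partial_wR=0$ at $(\beta_1,w_1)$,
$$R(\beta_1,2w_1)=(1-c)\big[\beta_1(1+2c)-(\beta_1+1)(4c+3-1/c)\big].$$
This is negative, since $4c+3-1/c>\frac45(1+2c)$ and $\beta_1/(\beta_1+1)<\frac23$. As $\operatorname{Im}X$ has the sign of $\operatorname{Re}\phi(2iw_0)$, the number $X$ has a finite limit with negative imaginary part. Hence $\chi\to-\infty$. ∎

### D. Proof of Proposition 5, Part 1

We begin with facts valid for every distribution of finite mean. Choose $T$ with $p([0,T])>\max(s^*,1-s^*)$. Since $|y'|\le\delta$, we have $y(t)y'(t)<0$ whenever $t\ge T$ and $|y(t)|$ is large. So $y$ is bounded for $t\ge0$. By the Arzelà–Ascoli theorem, every sequence of its translates with shifts tending to $+\infty$ has a subsequence converging locally uniformly to a bounded solution on $\mathbb R$. To prove convergence, it suffices to show that every such solution is zero.

We repeatedly use that a bounded $C^1$ function on $\mathbb R$ approaches its supremum along a sequence on which its derivative tends to zero. Part (a) of the next lemma adapts Wright's a priori bound [11], and part (b) is a frequency argument of Popov type [12].

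**Lemma.** *Let $y$ be a bounded solution of (2) on $\mathbb R$, and let $K=\sup N$.*

*(a) If $v\ge0$ and $y'\le v$, then $K\le1/\phi(v)$. One may always take $v=r$.*

*(b) Suppose that, for some $q>0$ and all real $w$,*
$$\Psi(w):=w^2-rK|w\operatorname{Im}\phi(iw)|+q\operatorname{Re}\phi(iw)>0 .$$
*Then $y=0$.*

*Proof.* (a) By (2), $N(t-\tau)\ge e^{-v\tau}N(t)$, so $Q\ge\phi(v)N$. Along a sequence with $y\to\sup y$ and $y'\to0$, we have $N\to K$ and $Q\to1$.

(b) The function $\Psi$ has a positive minimum $\psi$. By Plancherel's theorem, every real $z\in H^1(\mathbb R)$ satisfies
$$\psi\int z^2\le\int\big(z'^2+rKz'(p*z)+qz(p*z)\big).\tag{10}$$
Let $u=N-1$, so that $p*u=-y'/r$. For $z=u$, the integrand on the right is $u'^2-Ku'y'-(q/r)uy'$. By (2), $u'^2\le Ku'y'$, and $uy'$ is the derivative of a function of $y$.

Apply (10) to $z=\zeta u$, where $\zeta$ is piecewise linear, equal to one on $[-T,T]$ and zero outside $[-T-1,T+1]$. Since $\int_{-T}^T|p*(z-u)|\le E\sup|u|$, the right side is bounded above uniformly in $T$. Hence $u\in L^2$, and (2) gives $u\in H^1$. Then $y\to0$ at $\pm\infty$, and (10) with $z=u$ gives $u=0$. ∎

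We now prove Part 1. Scale time so that $\tau_0=1$ and $\beta=1/\Lambda$. Let $g_k$ and $G_k$ be the density and distribution function of the Gamma law with shape $k$ and rate $\beta$. For $k<1$, the density decreases on $(0,\infty)$, and
$$c\min(h/\Lambda,1)^k\le G_k(h)\le2(h/\Lambda)^k .$$
In this appendix and the next, $\Lambda$ is large and $c,C$ are positive constants depending only on $k$ and $\varepsilon$. We write $A\lesssim B$ for $A\le(\ln\Lambda)^CB$.

We may assume $s^*\le1/2$, so that $r\le2\ln\Lambda$. Suppose that $y$ is a nonzero bounded solution on $\mathbb R$.

*Step 1: the size of the peaks.* Take $q=2rK$ and $\omega=(1-k)\pi/4$. For $|w|\le\omega$, the argument of $\phi(iw)$ is at most $\pi/2-\omega$ in absolute value. Thus $2\operatorname{Re}\phi(iw)>|w||\phi(iw)|$ and $\Psi(w)>0$. For $|w|\ge\omega$,
$$\Psi(w)\ge w^2-rK(|w|+2)(\Lambda\omega)^{-k}.$$
Since $y\neq0$, part (b) of the lemma forces $rK\ge c\Lambda^k$.

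Part (a) gives $K\le e^r(1+\Lambda r)^k$, and so $r\ge c$. As $s^*\le1/K$, we also have $r-D=rs^*\le1$. The hypothesis on $D$ now yields
$$\Lambda^k\lesssim K\lesssim\Lambda^{1-\varepsilon}.\tag{11}$$

*Step 2: an upper bound on $y$.* Let $M=\sup y$, which is positive because $K>1$, and let $h=(M-\ln K)/r-1$. If $y\ge\ln K$, then $N\ge K/2$. Suppose $h>0$, and follow a sequence with $y\to M$ and $Q\to1$. Since $y'\le r$, we obtain $1\ge KG_k(h)/2$. By (11), $h\lesssim1$. In either case $M\lesssim1$.

*Step 3: the accumulated excess.* Let $V$ be the primitive of $N(t-1)-1$ for which $y=-r\,g_k*V$. Then $-1\le V'\le K$. Moreover $V$ is bounded, since $|V-g_k*V|\le k\Lambda K$.

Put $J=-g_{1-k}*y/r$. The convolution $g_{1-k}*g_k$ is the exponential density, so for every $h>0$,
$$J(t)-e^{-\beta h}J(t-h)=\beta\int_0^he^{-\beta\sigma}V(t-\sigma)\,d\sigma.\tag{12}$$
For $h=1$, the left side equals
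$$-\frac1r\int_0^1g_{1-k}(\sigma)y(t-\sigma)\,d\sigma+\frac1r\int_1^\infty\big(e^{-\beta}g_{1-k}(\sigma-1)-g_{1-k}(\sigma)\big)y(t-\sigma)\,d\sigma .$$
The kernel in the second integral is nonnegative and has mass at most $G_{1-k}(1)$.

If $y(t)\ge-1$, then $y\ge-1-r$ on $[t-1,t]$. The expression above is then at most $G_{1-k}(1)(1+r+M)/r\lesssim\Lambda^{k-1}$. For such $t$, (12) and (11) give
$$V(t+1)\le\min_{[t-1,t]}V+2K\lesssim\Lambda^{1-\varepsilon}.$$
The supremum of $V$ is approached at times $t+1$ with $V'(t+1)\to0$, that is, with $y(t)\to0$. Hence $V\le\Lambda^{1-\varepsilon/2}$ everywhere. Together with $y=-r\,g_k*V$ and Step 2, this gives $|y|/r\le\Lambda^{1-\varepsilon/2}$, and so $|J|\le\Lambda^{1-\varepsilon/2}$.

*Step 4: growth is too slow to produce the peaks.* Take $h=\Lambda^{1-\varepsilon/4}$ in (12). Since $1-e^{-\beta h}\ge h/(2\Lambda)$, we get $\max_{[t-h,t]}V\ge-4h$. As $V'\ge-1$, it follows that $-5h\le V\le h$ everywhere.

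Split the integral $y'/r=-g_k*V'$ at $h$. Use $V'\ge-1$ on the first part and the second mean value theorem on the rest. This gives
$$y'/r\le G_k(h)+6hg_k(h)\le7G_k(h)\le14\Lambda^{-k\varepsilon/4}.$$
Part (a) of the lemma, with $v=14r\Lambda^{-k\varepsilon/4}$, yields $K\lesssim\Lambda^{k-k^2\varepsilon/4}$. This contradicts (11). ∎

### E. Proof of Proposition 5, Part 2

We construct a return map, a method used for the delayed logistic equation by Jones [13]. Again $\tau_0=1$. We have $r\ge(1-k+\varepsilon)\ln\Lambda$ and
$$\tfrac12\min(e^y,\Lambda^2)\le N\le\min(2e^y,\Lambda^2).$$
Let $T=1+3\Lambda\ln\Lambda$. A Gamma variable of shape $k<1$ is stochastically smaller than the exponential variable of the same rate, so $p([T,\infty))\le\Lambda^{-3}$. Every unit interval has $p$-mass at most $2\Lambda^{-k}$. Therefore, for any real $B$,
$$y(\sigma)\le B+\sigma-t\ \text{ on }[t-T,t-1]\quad\Longrightarrow\quad Q(t)\le\Lambda^{-1}+Ce^B\Lambda^{-k}.\tag{13}$$

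Let $\mathcal K$ be the set of $\delta$-Lipschitz histories $y$ with $y(0)=0$ and $y(\sigma)\le\sigma$ on $[-T,0]$. It is nonempty, convex, and compact for locally uniform convergence. We follow a solution starting in $\mathcal K$.

*Outbreak.* Put $b=(k-\varepsilon/2)\ln\Lambda$, and let $t_1\le\infty$ be the first positive time at which $y=b$. Suppose that $0\le t\le t_1+1$ and $y'\ge1$ on $[0,t)$. Then (13) applies with $B=b+1$, and
$$y'(t)\ge r(1-C\Lambda^{-\varepsilon/2})>1 .$$
By continuity, this bound holds up to time $t_1+1$. In particular $t_1\le C$. On $[t_1+1-\varepsilon/8,\,t_1+1]$ we obtain
$$y\ge b+(1-\varepsilon/8)(1-o(1))(1-k+\varepsilon)\ln\Lambda\ge(1+\varepsilon/4)\ln\Lambda ,$$
so $N\ge\frac12\Lambda^{1+\varepsilon/4}$ there.

*Crash.* Since $g_k\ge c/\Lambda$ on $(0,\Lambda]$, the outbreak forces $Q\ge c\Lambda^{\varepsilon/4}$ on $[t_1+3,\Lambda]$. As $y(t_1+3)\le Cr$, we get $y(\Lambda)\le-cr\Lambda^{1+\varepsilon/4}$. Using $y'\le r$ and $T=o(\Lambda^{1+\varepsilon/4})$, we conclude that $y\le-T$ on $[\Lambda,\Lambda+T]$.

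*Recovery.* Suppose that $t\ge\Lambda+T$, $y(t)\le0$, and $y'\ge1$ on $[\Lambda+T,t)$. Then $y(\sigma)\le\sigma-t$ on $[t-T,t]$, and (13) with $B=0$ gives $y'(t)>1$. By continuity, $y$ increases until it reaches zero at a finite time $P$, with $y'(P)>1$. The history at time $P$ belongs to $\mathcal K$.

By dominated convergence and the method of steps, solutions depend continuously on their histories. The time $P$ is the first zero after $\Lambda$ and is transversal, so it is continuous too. By the Schauder–Tychonoff theorem, the resulting map $\mathcal K\to\mathcal K$ has a fixed point, which defines a periodic solution. The outbreak and the crash give the stated bounds on $s$. ∎

### F. Proof of Proposition 6

As in Appendix D, assume $s^*\le1/2$, so that $r\le2D$, and let $y$ be a bounded solution on $\mathbb R$.

*The case $k>1$.* Suppose $rE\le1/2$. Part (a) of the lemma and Jensen's inequality give $K\le e^{rE}$, so $rKE<1$. Since $|\operatorname{Im}\phi(iw)|\le E|w|$,
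$$\Psi(w)\ge(1-rKE)w^2+q\operatorname{Re}\phi(iw),$$
which is positive for all $w$ when $q$ is small. Hence $y=0$, and $D_gE\ge1/4$.

On the other hand, $\theta=\arctan(w_0/\beta)\le\pi/(2k)$ and $w_0\tau_0\le\pi/2$. Thus $D_cE=(w_0\tau_0+k\tan\theta)/\cos^k\theta$ is bounded in terms of $k$ alone.

*The case $k=1$.* Set $\tau_0=1$. Then $w_0<\pi/2$ and $D_c=w_0/\sin w_0\le\pi/2$. It suffices to show that $y=0$ when $r\le1/5$.

Write $N_\sigma(t)=N(t-\sigma)$, and likewise for other functions. Then $Q'=\beta(N_1-Q)$. Define
$$\eta=\frac{2(Q-1)}{Q+1},\qquad j=\frac{(Q-1)^2}{Q+1}.$$
These satisfy $Q\eta=Q-1+j$, $\eta=Q-1-j$ and $\eta^2=4j/(Q+1)$.

Unmarked integrals below are over $[-T,T]$. Each of $Q-1$, $N(Q-1)$, $(N_1-Q)\eta$ and $(N_1-Q)\eta^2$ is the derivative of a function of $y$ or of $Q$, so its integral is $O(1)$. Consequently,
$$\int(1+N)j=\int(N_1-N)\eta+O(1),\qquad \int N_1\eta^2\le4\int j+O(1).$$
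By (2), $|N_1-N|\le r\int_0^1N_\sigma|Q_\sigma-1|\,d\sigma$, and $N_\sigma\le e^rN_1$ for $\sigma\in[0,1]$. Since $|\eta|\le2$, we also have
$$|Q_\sigma-1||\eta|\le(j_\sigma+|\eta_\sigma|)|\eta|\le4j_\sigma+\eta^2/2 .$$
Combining these estimates gives
$$\int(1+N)j\le4r\int Nj+2re^r\int j+O(1).\tag{14}$$

For $r\le1/5$, both coefficients are less than one, so $j$ is integrable on $\mathbb R$. By uniform continuity, $Q\to1$ and $Q'\to0$ at $\pm\infty$, and hence $N\to1$. The boundary terms that make up the $O(1)$ in (14) then tend to zero as $T\to\infty$. It follows that $j=0$, so $Q=N=1$ and $y=0$. ∎
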